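\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\T{\mathfrak{T}}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Pin}{\mathcal{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\djn}{\mathrm{dj}}
\newcommand{\ER}{E_R}
\newcommand{\EI}{E_R^{\infty}}
\newcommand{\inj}[1]{\|#1\|_{\vee}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Lower semicontinuity and discontinuity jumps\\ of the regularized relative entropy\\ of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized relative entropy of entanglement $\EI$ is shown to be lower semicontinuous on the set of all states of finitely many systems with separable Hilbert spaces. No energy or entropy constraint is imposed. The proof rests on the dimension-free bound $2\EI\geq \ER-\ln(1+\ER)-5$, in which the factor $2$ is optimal. Regularization does not increase discontinuity jumps at states with finite $\ER$, and at separable states it can at most halve them. As a consequence, the generalized Stein lemma for entanglement testing holds for all states, and all bipartite states have equal entanglement cost and distillable entanglement under asymptotically non-entangling channels.
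\end{abstract}

\section{Introduction}

Entropic characteristics of infinite-dimensional quantum systems are seldom continuous, and lower semicontinuity is the usual substitute. If a function $F$ is lower semicontinuous, $\rho_n\to\rho_0$ and $F(\rho_0)<+\infty$, then the failure of continuity is measured by the nonnegative jump
\begin{equation}\label{dj}
\djn(\{F(\rho_n)\})\doteq\limsup_{n\to\infty}F(\rho_n)-F(\rho_0).
\end{equation}
Shirokov \cite{Sh} showed that quantum operations cannot enlarge the jumps of the quantum relative entropy $D(\rho\|\sigma)$.

Operational quantities are often obtained from $D$ by an optimization followed by a regularization. The basic example is the relative entropy of entanglement of an $m$-partite state \cite{VP}:
$$
\ER(\rho)=\inf_{\sigma\ \mathrm{separable}}D(\rho\|\sigma),\qquad
\EI(\rho)=\lim_{n\to\infty}\tfrac1n\ER(\rho^{\otimes n})=\inf_n\tfrac1n\ER(\rho^{\otimes n}).
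$$
These two functions are different \cite{VW}. In finite dimensions $\EI$ is the optimal exponent of entanglement testing \cite{HY,Lami}, and it governs the reversible theory of bipartite entanglement \cite{BP}.

Lami and Shirokov \cite{LS} proved that $\ER$ is lower semicontinuous on the whole state space. An infimum need not inherit this property. For $\EI$, lower semicontinuity was obtained in \cite{Sh2} on a class of states defined by conditions on the marginals, together with continuity under energy constraints. The difficulty is real. There are families of free states satisfying all the usual axioms for which the regularized distance vanishes on a dense set and equals $+\infty$ at some other state (Example \ref{ex2}). To exclude this for entanglement, one must bound the gain from regularization independently of the dimension.

We prove that, for any finite number of parties and any separable Hilbert spaces,
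\begin{equation}\label{main}
\ER(\rho)-\ln(1+\ER(\rho))-5\;\leq\;2\EI(\rho)\;\leq\;2\ER(\rho),
\end{equation}
and that $\EI$ is lower semicontinuous on the set of all states. If $\rho_n\to\rho_0$ and $\ER(\rho_0)<+\infty$, we obtain
\begin{equation}\label{jumps}
\tfrac12\,\djn(\{\ER(\rho_n)\})-\EI(\rho_0)\;\leq\;\djn(\{\EI(\rho_n)\})\;\leq\;\djn(\{\ER(\rho_n)\}).
\end{equation}
Both bounds are attained by sequences with a separable limit. Under the same assumptions, the jumps of $\ER$ do not increase under non-entangling operations. We do not prove the analogous monotonicity for the jumps of $\EI$. In Section 5 the finite-dimensional results of \cite{HY,Lami,BP} on entanglement are extended to all states.

The main tool is the estimate
\begin{equation}\label{weak}
h(X^{\otimes n})\leq h(X^2)^{n/2}
\end{equation}
for the maximal mean value $h(X)$ of a positive matrix $X$ over separable states. The question of such weak multiplicativity goes back to \cite{HM,Mon}. Earlier results cover the antisymmetric projector \cite{CSW} and random subspaces \cite{Mon}, or have dimension-dependent exponents \cite{LW}.

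The form of (\ref{weak}) was suggested by the recent paper \cite{CEMI}. There, twice the conditional entanglement of mutual information is bounded below by the measured relative entropy distance to the separable states. Our derivation of (\ref{half}) below uses the same square root substitution and minimax step. In view of that work, no priority is claimed for the bipartite case of (\ref{weak}) and (\ref{half}). The proof in Section 4 does not depend on it and covers any number of parties.

\section{Preliminaries}

\subsection{Basic notations}

For a separable complex Hilbert space $\H$, we write $\T_+(\H)$ for the cone of positive trace class operators and $\St(\H)$ for the set of states. Convergence refers to the trace norm $\|\cdot\|_1$. The von Neumann and Shannon entropies are denoted by $S$ and $H$. The function
$$
\ell(a,b)=a\ln\frac{a+b}{a}+b\ln\frac{a+b}{b},\qquad a,b\geq0,
$$
is continuous, nondecreasing in each argument, and equal to $0$ when $ab=0$.

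We use Lindblad's extension of the relative entropy to $\T_+(\H)$. It is jointly convex and does not increase under quantum operations, that is, completely positive trace-non-increasing maps \cite{Lin,OP}. For states $\rho,\sigma$ and $a,b\geq0$ we have the standard relations
$$
D(a\rho\|b\sigma)\geq aD(\rho\|\sigma),\qquad
\|\sqrt\rho\sqrt\sigma\|_1\geq e^{-D(\rho\|\sigma)/2},
$$
and $\rho\leq\lambda\sigma$ implies $D(\rho\|\sigma)\leq\ln\lambda$. For a finite mixture of states $\rho=\sum_ip_i\rho_i$, Donald's identity \cite{Don} reads
\begin{equation}\label{Donald}
\sum_ip_iD(\rho_i\|\sigma)=\sum_ip_iD(\rho_i\|\rho)+D(\rho\|\sigma).
\end{equation}
In finite dimensions, the measured relative entropy satisfies \cite{BFT}
\begin{equation}\label{DM}
D_M(\rho\|\sigma)=\sup_{L>0}\{\Tr\rho\ln L+1-\Tr\sigma L\}\leq D(\rho\|\sigma).
\end{equation}

\subsection{The relative entropy of entanglement}

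Let $\H=\H_1\otimes\dots\otimes\H_m$ with $m\geq2$. A state is \emph{separable} if it belongs to the closed convex hull of the product states. Nonnegative multiples of separable states are called separable operators. In $\H^{\otimes n}$, the $i$-th party holds $\H_i^{\otimes n}$. For a bounded operator $X\geq0$ put
$$
h(X)=\sup\{\Tr X\sigma:\ \sigma\ \text{is a separable state}\}.
$$

We extend $\ER$ and $\EI$ to $\T_+(\H)$ by homogeneity: $F(c\rho)=cF(\rho)$ and $F(0)=0$. An operation is \emph{non-entangling} if it maps separable operators to separable operators. By the facts above, $\ER$ does not increase under such operations. Hence $\EI$ does not increase under products of local channels. In particular, neither function changes if the spaces $\H_i$ are enlarged. Since $\ER(\rho)\leq\ER(\rho^{\otimes n})\leq n\ER(\rho)$ for a state $\rho$, the two functions are infinite at the same states.

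For a product projector $Q=P_1\otimes\dots\otimes P_m$, let $Q^\perp=I-Q$. Let $Q_b$, $b\in\{0,1\}^m$, be the projectors obtained from $Q$ by replacing $P_i$ with $I-P_i$ whenever $b_i=1$, and put $\Pin(\rho)=\sum_bQ_b\rho Q_b$.

The next lemma collects elementary facts. Part B is the non-lockability argument of \cite{lock}, carried out with reflections and Donald's identity as in \cite{Sh}.

\begin{lemma}\label{elem}
Let $F$ be either $\ER$ or $\EI$.

{\rm A)} For $\rho,\tau\in\T_+(\H)$,
$$
F(\rho)-\ell(\Tr\rho,\Tr\tau)\leq F(\rho+\tau)\leq F(\rho)+F(\tau).
$$
If $F=\ER$, the term $\ER(\tau)$ may be added to the left hand side.

{\rm B)} For a state $\rho$, $\;F(\Pin(\rho))\leq F(\rho)\leq F(\Pin(\rho))+H(\{\Tr Q_b\rho\})$.

{\rm C)} If $Q$ is a product projector of finite rank, then $\rho\mapsto F(Q\rho Q)$ is finite and continuous on $\T_+(\H)$.
\end{lemma}

\begin{proof}
A) For a mixture $\rho=\sum_ip_i\rho_i$ we have $D(\rho_i\|\rho)\leq-\ln p_i$. So (\ref{Donald}) and joint convexity give
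$$
\sum_ip_i\ER(\rho_i)-H(\{p_i\})\leq\ER(\rho)\leq\sum_ip_i\ER(\rho_i).
$$
This is the claim for $\ER$.

For $\EI$, apply these bounds to $(p\rho+(1-p)\tau)^{\otimes n}$, where $\rho,\tau$ are states. This state is a mixture of permutations of $\rho^{\otimes k}\otimes\tau^{\otimes(n-k)}$. The mixing entropy is $n\ell(p,1-p)$ and the mean of $k$ is $np$. The value of $\ER$ at such a component is at least $\ER(\rho^{\otimes k})\geq k\EI(\rho)$. If $\EI(\rho)$ and $\EI(\tau)$ are finite, then for every $\eps>0$ it is at most $k\EI(\rho)+(n-k)\EI(\tau)+n\eps+C_\eps$, with $C_\eps$ independent of $k$ and $n$. Divide by $n$ and pass to the limit.

B) The first inequality is monotonicity under local channels. The channel $\Pin$ is the average of the conjugations by the product unitaries $\bigotimes_i(2P_i-I)^{b_i}$. If $\sigma$ is separable, then $\Pin(\sigma)$ is separable and invariant under these conjugations. So (\ref{Donald}) gives
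$$
D(\rho\|\Pin(\sigma))=D(\rho\|\Pin(\rho))+D(\Pin(\rho)\|\Pin(\sigma))
\leq D(\rho\|\Pin(\rho))+D(\Pin(\rho)\|\sigma).
$$
The quantity $D(\rho\|\Pin(\rho))$ does not decrease when $\rho$ is replaced by a purification, and it then equals $H(\{\Tr Q_b\rho\})$. This proves the claim for $\ER$. The same argument for $\rho^{\otimes n}$ and $\Pin^{\otimes n}$ proves it for $\EI$.

C) Let $\alpha,\beta\in\T_+(\H)$ be supported by $Q$, and let $\eps=\|\alpha-\beta\|_1$. The operator $\beta+\eps Q-\alpha$ is positive and has trace at most $2\eps\rank Q$. Since $F(Q)=0$, part A gives
$F(\alpha)\leq F(\beta)+\ell(\Tr\alpha,2\eps\rank Q)$.
Taking $\beta=0$ shows finiteness. Exchanging $\alpha$ and $\beta$ shows continuity.
\end{proof}

\begin{lemma}\label{cut}
Let $F$ be $\ER$ or $\EI$, let $Q$ be a product projector, and let $\rho\in\T_+(\H)$ with $\Tr\rho\leq1$. Put $\rho'=Q\rho Q$, $\rho''=Q^\perp\rho Q^\perp$, $p=\Tr\rho''$ and $\delta(p)=\ell(1,p)+mp\ln2$. Then
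$$
\max\{F(\rho'),F(\rho'')\}-\delta(p)\leq F(\rho)\leq F(\rho')+F(\rho'')+\delta(p).
$$
If $F=\ER$, the maximum may be replaced by the sum.
\end{lemma}

\begin{proof}
Lemma \ref{elem}B and homogeneity give $F(\Pin(\rho))\leq F(\rho)\leq F(\Pin(\rho))+\delta(p)$ and
\begin{equation}\label{tailpinch}
F(\Pin(\rho''))\leq F(\rho'')\leq F(\Pin(\rho''))+mp\ln2.
\end{equation}
Now apply Lemma \ref{elem}A to $\Pin(\rho)=\rho'+\Pin(\rho'')$.
\end{proof}

\section{The main result}

From now on, $\{Q_k\}$ denotes any sequence of finite rank product projectors that increases strongly to the identity.

\begin{theorem}\label{T1}
Let $\H=\H_1\otimes\dots\otimes\H_m$, where the $\H_i$ are separable Hilbert spaces.

{\rm A)} Every state satisfies {\rm(\ref{main})}. The left hand side is read as $+\infty$ if $\ER(\rho)=+\infty$.

{\rm B)} The function $\EI:\St(\H)\to[0,+\infty]$ is lower semicontinuous, and
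$$
\EI(\rho)=\lim_{k\to\infty}\EI(Q_k\rho Q_k)\qquad\text{for all }\rho\in\St(\H).
$$

{\rm C)} If states $\rho_n$ converge to a state $\rho_0$ with $\ER(\rho_0)<+\infty$, then {\rm(\ref{jumps})} holds.

{\rm D)} For such a sequence and any non-entangling operation $\Phi$ between $m$-partite systems,
$$
\djn(\{\EI(\Phi(\rho_n))\})\leq\djn(\{\ER(\Phi(\rho_n))\})\leq\djn(\{\ER(\rho_n)\}).
$$
\end{theorem}

\begin{proof}
We begin with the case $\dim\H<+\infty$. Given $L>0$, put $X=(L/h(L))^{1/2}$. By Proposition \ref{P1} in Section 4, $h(X^{\otimes n})\leq1$ for all $n$. Using $X^{\otimes n}$ in (\ref{DM}), we get
$$
\ER(\rho^{\otimes n})\geq n\Tr\rho\ln X=\tfrac n2\bigl(\Tr\rho\ln L-\ln h(L)\bigr)
\geq\tfrac n2\bigl(\Tr\rho\ln L+1-h(L)\bigr).
$$
The expression in braces in (\ref{DM}) is continuous, concave in $L$ and affine in $\sigma$. The separable states form a compact convex set. So Sion's minimax theorem yields
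\begin{equation}\label{half}
2\EI(\rho)\geq\inf_{\sigma\ \mathrm{separable}}D_M(\rho\|\sigma).
\end{equation}
By Lemma \ref{bins}A below and homogeneity, for all $\eps\in(0,1)$ and $\rho\in\T_+(\H)$,
\begin{equation}\label{epsform}
2\EI(\rho)\geq(1-\eps)\ER(\rho)-c_\eps\Tr\rho,\qquad c_\eps=4+\ln(1/\eps).
\end{equation}

Now let $\H$ be arbitrary. We show that
\begin{equation}\label{approx}
\lim_{k\to\infty}F(Q_k\rho Q_k)=F(\rho),\qquad F=\ER,\EI,
\end{equation}
for every state $\rho$, and hence for every $\rho\in\T_+(\H)$. For $F=\ER$ this follows from Lemma \ref{cut} and the theorem of \cite{LS} that the multipartite function $\ER$ is lower semicontinuous on $\St(\H)$. For $F=\EI$ there are two cases.

If $\ER(\rho)<+\infty$, then Lemma \ref{cut} gives
$$
\EI(Q_k^\perp\rho Q_k^\perp)\leq\ER(Q_k^\perp\rho Q_k^\perp)
\leq\ER(\rho)-\ER(Q_k\rho Q_k)+\delta(\Tr Q_k^\perp\rho)\to0.
$$
So (\ref{approx}) follows from Lemma \ref{cut} applied to $\EI$.

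If $\ER(\rho)=+\infty$, then $\ER(Q_k\rho Q_k)\to+\infty$. The constant in (\ref{epsform}) does not depend on the dimension. Hence $\EI(Q_k\rho Q_k)\to+\infty=\EI(\rho)$.

By (\ref{approx}), inequality (\ref{epsform}) extends to all $\rho\in\T_+(\H)$. For a state with $0<\ER(\rho)<+\infty$, the choice $\eps=1/(1+\ER(\rho))$ gives (\ref{main}). The other cases of A are trivial.

Let $\rho_n\to\rho_0$ in $\T_+(\H)$ with $\Tr\rho_n\leq1$, and put $p_k=\Tr Q_k^\perp\rho_0$. Lemmas \ref{cut} and \ref{elem}C give
$$
\liminf_{n\to\infty}\EI(\rho_n)\geq\EI(Q_k\rho_0Q_k)-\delta(p_k).
$$
Letting $k\to\infty$ proves B.

Suppose in addition that $\ER(\rho_0)<+\infty$, and put
$$
J_k=\limsup_{n\to\infty}\ER(Q_k^\perp\rho_nQ_k^\perp).
$$
By Lemmas \ref{cut} and \ref{elem}C, the value $\limsup_n\ER(\rho_n)$ lies between the two numbers $\ER(Q_k\rho_0Q_k)+J_k\pm\delta(p_k)$. Therefore
\begin{equation}\label{formula}
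\djn(\{\ER(\rho_n)\})=\lim_{k\to\infty}J_k,
\end{equation}
where the value $+\infty$ is allowed. The same lemmas, together with (\ref{epsform}) and $\EI\leq\ER$, show that
$$
\frac{(1-\eps)J_k-c_\eps p_k}{2}-\delta(p_k)\leq\limsup_{n\to\infty}\EI(\rho_n)
\leq\EI(Q_k\rho_0Q_k)+J_k+\delta(p_k).
$$
Letting $k\to\infty$ and then $\eps\to0$ proves C. This argument allows traces smaller than one, so it also proves the first inequality in D.

It remains to prove the second inequality in D. Put $\omega_n=\Phi(\rho_n)$, so that $\omega_n\to\omega_0$ and $\ER(\omega_0)<+\infty$. Fix $k$ and $\eps\in(0,1)$. Since $Q_k\rho_nQ_k\leq Q_k$, we have
\begin{equation}\label{dom}
\rho_n\leq(1+\eps)Q_k^\perp\rho_nQ_k^\perp+(1+1/\eps)Q_k.
\end{equation}
The last term is separable. The trace of the right hand side is at most $t=2+(1+1/\eps)\rank Q_k$.

Let $\{R_l\}$ be finite rank product projectors increasing to the identity of the output space, and let $\Pin_l$ be the corresponding channels from Section 2.2. The operation $\Theta_l(\omega)=\Pin_l(R_l^\perp\omega R_l^\perp)$ has product Kraus operators, so it is non-entangling. Apply $\Theta_l\circ\Phi$ to (\ref{dom}), and use Lemma \ref{elem}A and (\ref{tailpinch}). With $q_{nl}=\Tr R_l^\perp\omega_n$, this gives
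$$
\ER(R_l^\perp\omega_nR_l^\perp)\leq(1+\eps)\ER(Q_k^\perp\rho_nQ_k^\perp)+\ell(q_{nl},t)+mq_{nl}\ln2.
$$
Let $n\to\infty$ and then $l\to\infty$. By (\ref{formula}) for the sequence $\{\omega_n\}$, we get $\djn(\{\ER(\omega_n)\})\leq(1+\eps)J_k$. Finally, let $k\to\infty$ and $\eps\to0$.
\end{proof}

The following lemma combines the Nussbaum--Szko{\l}a distribution \cite{NS} with the usual rounding of the spectrum of $\sigma$, as in \cite{TH}. Part B is a form of the strong converse in Stein's lemma. It is needed in Section 5, and we prove it here under the sole assumption that the relative entropy is finite.

\begin{lemma}\label{bins}
Let $\rho$ and $\sigma$ be states, and let $D=D(\rho\|\sigma)$.

{\rm A)} In finite dimensions, $D_M(\rho\|\sigma)\geq(1-\eps)D-4-\ln(1/\eps)$ for all $\eps\in(0,1)$.

{\rm B)} In any dimension, if $D<R<+\infty$, then there are states $\tau_n$ such that $\|\tau_n-\rho^{\otimes n}\|_1\to0$ and $\tau_n\leq e^{nR}\sigma^{\otimes n}$ for all large $n$.
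\end{lemma}

\begin{proof}
We may assume $D<+\infty$, since otherwise both sides in A are infinite. Write $\rho=\sum_jr_j|e_j\rangle\langle e_j|$ with orthonormal $e_j$ and $r_j>0$. For $k=0,1,\dots$ let $\Pi_k$ be the spectral projector of $\sigma$ for the interval $(e^{-k-1},e^{-k}]$. Then $\sigma'=\sum_ke^{-k}\Pi_k$ satisfies $\sigma\leq\sigma'\leq e\sigma$. Consider the probability distribution and the random variable
$$
\pi(j,k)=r_j\|\Pi_ke_j\|^2,\qquad Y=k+\ln r_j.
$$
If $\sigma=\sum_ls_l|f_l\rangle\langle f_l|$ is a spectral decomposition, then $\pi$ is a coarse-graining of the distribution $r_j|\langle e_j|f_l\rangle|^2$. Under the latter, $Z=\ln(r_j/s_l)$ has mean $D$, and $Y\leq Z\leq Y+1$. Moreover, $\mathbb{E}e^{-Y}\leq\Tr\sigma'\leq e$. Hence the negative part of $Y$ has mean at most $1$, and $\mathbb{E}|Y|\leq\mathbb{E}Y+2<+\infty$.

A) The state $\hat\rho=\sum_k\Pi_k\rho\Pi_k$ is a mixture of pure states with weights $\pi(j,k)$. So $S(\hat\rho)\leq S(\rho)+H(k|j)$. The operator $L=\sum_ke^k\Pi_k\rho\Pi_k$ commutes with all $\Pi_k$, and $\Tr\sigma L\leq1$. Using $L+tI$ in (\ref{DM}) and letting $t\downarrow0$, we obtain
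$$
D_M(\rho\|\sigma)\geq\mathbb{E}k-S(\hat\rho)\geq\mathbb{E}Y-H(k|j).
$$
For every real $y$ we have $\sum_ke^{-\eps|k+y|}\leq1+2/\eps\leq3/\eps$. So Gibbs' inequality gives $H(k|j)\leq\eps\mathbb{E}|Y|+\ln(3/\eps)$. Thus
$D_M(\rho\|\sigma)\geq(1-\eps)(D-1)-2\eps-\ln(3/\eps)$, which implies A.

B) Fix $0<\eps<R-D$ and apply the construction to $\rho^{\otimes n}$ and $\sigma^{\otimes n}$, using product eigenbases. Now $Z$ is a sum of $n$ independent identically distributed integrable variables with mean $D$. Let
$$
W_j=\{k:|k+\ln r_j-nD|\leq n\eps\},\qquad e_j'=\sum_{k\in W_j}\Pi_ke_j.
$$
By the law of large numbers, $\sum_jr_j\|e_j-e_j'\|^2\to0$. So $\tau_n'=\sum_jr_j|e_j'\rangle\langle e_j'|$ satisfies $\|\tau_n'-\rho^{\otimes n}\|_1\to0$. For $k\in W_j$ we have $r_j\leq e^{n(D+\eps)-k}$. Hence the Cauchy--Schwarz inequality gives
$$
\tau_n'\leq(2n\eps+1)\sum_j\sum_{k\in W_j}r_j\Pi_k|e_j\rangle\langle e_j|\Pi_k
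\leq(2n\eps+1)\,e^{n(D+\eps)+1}\sigma^{\otimes n}.
$$
Take $\tau_n=\tau_n'/\Tr\tau_n'$.
\end{proof}

\section{The tensor power estimate}

All Hilbert spaces in this section are finite-dimensional.

\begin{proposition}\label{P1}
Every positive operator $X$ on $\H_1\otimes\dots\otimes\H_m$ satisfies $h(X^{\otimes n})\leq h(X^2)^{n/2}$ for all $n$.
\end{proposition}

We deduce this from an exact multiplicativity property. An \emph{$r$-party tensor} is a vector $U\in\mathcal{K}_1\otimes\dots\otimes\mathcal{K}_r$. Its complex conjugate is denoted by $\bar U$. If $U$ and $V$ are $r$-party tensors, then $U\boxtimes V$ denotes $U\otimes V$ viewed as an $r$-party tensor, in which the $i$-th party holds the $i$-th factors of both. Put
$$
\inj{U}=\max_{\|u_i\|=1}|\langle u_1\otimes\dots\otimes u_r|U\rangle|,\qquad
G(U)=\max_{\sigma_i\in\St(\mathcal{K}_i)}\langle U|\sqrt{\sigma_1}\otimes\dots\otimes\sqrt{\sigma_r}|U\rangle.
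$$
Taking pure states $\sigma_i$ shows that $\inj{U}^2\leq G(U)$. Also $\inj{U\boxtimes V}\geq\inj{U}\inj{V}$.

Let $u_i=\sum_a\sqrt{\lambda_{ia}}\,e_{ia}\otimes f_{ia}$ be Schmidt decompositions of unit vectors of the parties of $U\boxtimes V$. Let $\alpha_i$ and $\beta_i$ be the marginals of $u_i$ on the side of $U$ and on the side of $V$. Then
$$
\Bigl\langle\bigotimes_iu_i\Big|U\boxtimes V\Bigr\rangle
=\sum_{a_1,\dots,a_r}\Bigl(\prod_i\sqrt{\lambda_{ia_i}}\Bigr)
\Bigl\langle\bigotimes_ie_{ia_i}\Big|U\Bigr\rangle\Bigl\langle\bigotimes_if_{ia_i}\Big|V\Bigr\rangle,
$$
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Bigl|\Bigl\langle\bigotimes_iu_i\Big|U\boxtimes V\Bigr\rangle\Bigr|^2
\leq\Bigl\langle U\Big|\bigotimes_i\sqrt{\alpha_i}\Big|U\Bigr\rangle
\Bigl\langle V\Big|\bigotimes_i\sqrt{\beta_i}\Big|V\Bigr\rangle.
\end{equation}
For a state $\sigma=\sum_a\lambda_a|e_a\rangle\langle e_a|$, let $v(\sigma)=\sum_a\sqrt{\lambda_a}\,e_a\otimes\bar e_a$ be its canonical purification. The same expansion gives
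\begin{equation}\label{canon}
\Bigl\langle U\Big|\bigotimes_i\sqrt{\sigma_i}\Big|U\Bigr\rangle
=\Bigl\langle\bigotimes_iv(\sigma_i)\Big|U\boxtimes\bar U\Bigr\rangle.
\end{equation}
It follows from (\ref{CS}) and (\ref{canon}) that
\begin{equation}\label{fold}
\inj{U\boxtimes V}^2\leq G(U)G(V),\qquad G(U)=\inj{U\boxtimes\bar U}.
\end{equation}

\begin{proposition}\label{P2}
$G(U\boxtimes V)=G(U)G(V)$ for all $r$-party tensors $U$ and $V$.
\end{proposition}

\begin{proof}
We use induction on $r$. For $r=1$, $G$ is the squared Hilbert norm and the claim is clear. Let $r\geq2$ and assume the claim for $r-1$ parties.

Fix a nonzero $r$-party tensor $T$ and put
$$
T_N=T^{\boxtimes N}\boxtimes\bar T^{\boxtimes N},\qquad f(N)=\ln\inj{T_N}.
$$
The sequence $f$ is superadditive, and $f(N)\leq2N\ln\|T\|$. By Fekete's lemma, $\gamma=\lim_Nf(N)/N$ exists and is finite, and $f(N)\leq N\gamma$ for all $N$. By (\ref{fold}), any product $W$ of $j$ factors, each equal to $T$ or $\bar T$, satisfies
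\begin{equation}\label{GW}
G(W)=e^{f(j)}\leq e^{j\gamma}.
\end{equation}
The main step is to prove that $f(2)=2\gamma$.

Fix $\eta>0$ and let $N$ be large. Choose unit vectors $u_1,\dots,u_r$ attaining $\inj{T_N}$. By optimality, the contraction of $T_N$ with $u_2,\dots,u_r$ equals $e^{f(N)}u_1$ up to a phase.

Apply Lemma \ref{thin} below to the marginal of $u_1$ on the first $N$ of its $2N$ factors. We get a set $\Sigma\subseteq\{1,\dots,N\}$ of size $k\geq cN$ and a product state $\sigma_\Sigma=\bigotimes_{j\in\Sigma}\sigma_j$. Here $c>0$ does not depend on $N$. The other $2N-k\geq k$ factors suffice to purify $\sigma_\Sigma$. So Uhlmann's theorem gives a unit vector $u_1'$ with marginal $\sigma_\Sigma$ on $\Sigma$ and $|\langle u_1'|u_1\rangle|\geq e^{-\eta k}$. Hence
$$
|\langle u_1'\otimes u_2\otimes\dots\otimes u_r|T_N\rangle|\geq e^{f(N)-\eta k}.
$$
Apply (\ref{CS}) to the splitting of $T_N$ into the $k$ factors in $\Sigma$ and the remaining ones. By (\ref{GW}),
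\begin{equation}\label{step}
e^{2f(N)-2\eta k}\leq
\bigl\langle T^{\boxtimes k}\big|\sqrt{\sigma_\Sigma}\otimes\sqrt{\alpha_2}\otimes\dots\otimes\sqrt{\alpha_r}\,\big|T^{\boxtimes k}\bigr\rangle\;e^{(2N-k)\gamma},
\end{equation}
where $\alpha_i$ is the marginal of $u_i$ on $\Sigma$.

For $j\in\Sigma$, let $X_j$ be the $(r-1)$-party tensor obtained by contracting the first party of $T\boxtimes\bar T$ with the unit vector $v(\sigma_j)$. Contracting a party with a unit vector does not increase $\inj{\cdot}$. Therefore
$$
G(X_j)=\inj{X_j\boxtimes\bar X_j}\leq\inj{T_2}=e^{f(2)}.
$$
We have $v(\sigma_\Sigma)=\bigotimes_jv(\sigma_j)$. By (\ref{canon}) and the induction hypothesis, the matrix element in (\ref{step}) is at most
$$
\inj{\boxtimes_{j\in\Sigma}X_j}\leq G(\boxtimes_{j\in\Sigma}X_j)^{1/2}
=\prod_{j\in\Sigma}G(X_j)^{1/2}\leq e^{kf(2)/2}.
$$
Substituting this in (\ref{step}) and using $k\geq cN$, we find
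$$
\frac{f(2)}2\geq\gamma-2\eta-\frac2c\Bigl(\gamma-\frac{f(N)}N\Bigr).
$$
Let $N\to\infty$ and then $\eta\to0$. This proves $f(2)=2\gamma$. Note that the constant $c$, which depends on the dimension, has disappeared in the limit.

Now split $T_2$ into one factor and three factors. By (\ref{fold}) and (\ref{GW}),
$$
4\gamma=2f(2)\leq f(1)+f(3)\leq f(1)+3\gamma.
$$
So $f(1)=\gamma$ and $f(2)=2f(1)$. In other words, $G(T\boxtimes\bar T)=G(T)^2$ for every $r$-party tensor $T$. Using (\ref{fold}) once more,
$$
G(U\boxtimes V)=\inj{(U\boxtimes\bar U)\boxtimes(V\boxtimes\bar V)}
\leq\sqrt{G(U\boxtimes\bar U)\,G(V\boxtimes\bar V)}=G(U)G(V).
$$
The reverse inequality follows by taking product states in the definition of $G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
Regard the matrix $X$ as a $2m$-party tensor $U$, with a row index and a column index for each $\H_i$. For product states $\sigma$ and $\tau$, the Cauchy--Schwarz inequality gives
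$$
\Tr X\sqrt\sigma X\sqrt\tau\leq\sqrt{\Tr X^2\sigma}\,\sqrt{\Tr X^2\tau}\leq h(X^2).
$$
The maximum of the left hand side is $G(U)$. The supremum defining $h(X^{\otimes n})$ is attained at a product vector. So Proposition \ref{P2} gives
$$
h(X^{\otimes n})\leq\inj{U^{\boxtimes n}}\leq G(U^{\boxtimes n})^{1/2}=G(U)^{n/2}\leq h(X^2)^{n/2}.
$$
\end{proof}

It remains to prove the lemma used above. Reducing correlations by measuring a few random sites is a known method, see \cite{BH}. We combine it with a choice of scale in order to control a set of sites of linear size.

\begin{lemma}\label{thin}
For every $d\in\mathbb{N}$ and $\eta>0$ there are $c>0$ and $N_0$ with the following property. For any $N\geq N_0$ and any state $\rho$ on $(\mathbb{C}^d)^{\otimes N}$, there exist a set $\Sigma$ of at least $cN$ sites and a product state $\sigma_\Sigma=\bigotimes_{j\in\Sigma}\sigma_j$ such that
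$$
\|\sqrt{\rho_\Sigma}\sqrt{\sigma_\Sigma}\|_1\geq e^{-\eta|\Sigma|}.
$$
\end{lemma}

\begin{proof}
We may assume $d\geq2$. Put $\theta=\eta/4$ and fix an informationally complete measurement on $\mathbb{C}^d$ with $d^2$ outcomes.

There is $\lambda=\lambda(d,\theta)$ such that every state $\omega$ of a system $AB$ with $\dim A=d$ satisfies
\begin{equation}\label{IC}
I(A\!:\!B)\leq\theta+\lambda I(Y\!:\!B),
\end{equation}
where $Y$ is the outcome of the measurement on $A$. To see this, note that the measurement map has a linear left inverse, which has a finite diamond norm $\kappa$. By Pinsker's inequality,
$$
\|\omega_{AB}-\omega_A\otimes\omega_B\|_1\leq\kappa\sqrt{2I(Y\!:\!B)}.
$$
The conditional entropy $S(A|B)$ has a modulus of continuity depending only on $d$ \cite{AF}. So there is $\zeta=\zeta(d,\theta)>0$ such that $I(Y\!:\!B)\leq\zeta$ implies $I(A\!:\!B)\leq\theta$. Since always $I(A\!:\!B)\leq2\ln d$, we may take $\lambda=2\ln d/\zeta$. By averaging, (\ref{IC}) remains true when both mutual informations are conditioned on a classical variable.

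Denote the sites by $A_j$ and their measurement outcomes by $Y_j$. For $k+l<N$, let $a(k,l)$ be the average of $S(A_j|A_BY_P)$ over all sites $j$ and all disjoint sets $B,P$ that do not contain $j$ and have $|B|=k$, $|P|=l$. Then $|a(k,l)|\leq\ln d$. By data processing, $a$ is nonincreasing in each argument and $a(k,l)\geq a(k+l,0)$.

Choose integers
$$
K\geq\max\{2,\ \lambda\ln d/\theta,\ 2\ln d/\theta\},\qquad J\geq2\ln d/\theta.
$$
For large $N$, put $b_i=K^{3i}\lfloor(N-1)/K^{3J}\rfloor$, $0\leq i\leq J$. The sequence $a(b_i,0)$ decreases by at most $2\ln d$ in total. So for some $b=b_i$ with $i<J$,
\begin{equation}\label{scale}
a(b,0)-a(K^3b,0)\leq\theta.
\end{equation}
Put $l=Kb$ and $k=K^2b$. Then $b+l\leq k+l\leq K^3b<N$. Also $k\geq cN$ for large $N$, with $c=1/(2K^{3J})$.

For a set $B$ of size $b$ and distinct sites $j_1,\dots,j_l$ outside $B$, the chain rule gives
$$
\sum_{s=1}^{l}I(Y_{j_s}\!:\!A_B|Y_{j_1}\dots Y_{j_{s-1}})=I(Y_{j_1}\dots Y_{j_l}\!:\!A_B)\leq b\ln d.
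$$
Average over all choices and apply (\ref{IC}). For some $s<l$ we get
$$
a(0,s)-a(b,s)\leq\theta+\lambda b\ln d/l\leq2\theta.
$$
By the monotonicity properties of $a$ and by (\ref{scale}),
$$
a(0,l)\leq a(0,s)\leq a(b,0)+2\theta\leq a(K^3b,0)+3\theta\leq a(k,l)+3\theta.
$$

For disjoint sets $\Sigma$ and $P$ of sizes $k$ and $l$, consider the quantity
$$
\sum_{j\in\Sigma}S(A_j|Y_P)-S(A_\Sigma|Y_P)
=\sum_yp_y\,D\Bigl(\rho^y_\Sigma\Big\|\bigotimes_{j\in\Sigma}\rho_j^y\Bigr).
$$
Here $p_y$ is the probability that $Y_P=y$, and $\rho^y$ is the corresponding conditional state. By the chain rule, the average of this quantity over $\Sigma$ and $P$ equals
$\sum_{i=0}^{k-1}\bigl(a(0,l)-a(i,l)\bigr)\leq3\theta k$.
Fix $\Sigma$ and $P$ for which it is at most $3\theta k$.

The outcomes $y$ whose relative entropy is at most $6\theta k$ have total probability at least $1/2$. There are at most $d^{2l}\leq e^{\theta k}$ outcomes, so one of these has $p_y\geq\frac12e^{-\theta k}$. Take $\sigma_j=\rho_j^y$. Since $\rho_\Sigma\geq p_y\rho_\Sigma^y$, we obtain
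$$
\|\sqrt{\rho_\Sigma}\sqrt{\sigma_\Sigma}\|_1\geq\sqrt{p_y}\,e^{-3\theta k}\geq2^{-1/2}e^{-7\theta k/2}\geq e^{-\eta k}
$$
as soon as $\theta cN\geq\ln2$.
\end{proof}

\section{Entanglement testing and reversibility}

For a state $\rho$ and $\eps\in(0,1)$, the optimal type II error in testing $\rho^{\otimes n}$ against all separable states is
$$
\beta_n^\eps(\rho)=\inf\{h(M):\ 0\leq M\leq I,\ \Tr M\rho^{\otimes n}\geq1-\eps\}.
$$
The generalized quantum Stein lemma \cite{HY,Lami} states that
\begin{equation}\label{stein}
\lim_{n\to\infty}-\tfrac1n\ln\beta_n^\eps(\rho)=\EI(\rho)
\end{equation}
when all the spaces $\H_i$ are finite-dimensional.

Following \cite{BP}, call a sequence of channels $\Lambda_n$ \emph{asymptotically non-entangling} if there are numbers $\nu_n\to0$ with this property: for each separable state $\sigma$ there is a separable state $\sigma'$ such that $\Lambda_n(\sigma)\leq(1+\nu_n)\sigma'$. For $m=2$, let $\Psi_K$ be the maximally entangled state of Schmidt rank $K=\lceil e^{nR}\rceil$. The \emph{distillable entanglement} of $\rho$ is the supremum of the rates $R\geq0$ for which such channels achieve $\|\Lambda_n(\rho^{\otimes n})-\Psi_K\|_1\to0$. The \emph{entanglement cost} is the infimum of the rates for which they achieve $\|\Lambda_n(\Psi_K)-\rho^{\otimes n}\|_1\to0$, with $\inf\emptyset=+\infty$.

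\begin{theorem}\label{T2}
Let $\rho$ be any state on $\H_1\otimes\dots\otimes\H_m$, where the $\H_i$ are separable Hilbert spaces. The value $\EI(\rho)=+\infty$ is allowed.

{\rm A)} Relation {\rm(\ref{stein})} holds for every $\eps\in(0,1)$.

{\rm B)} If $m=2$, then the distillable entanglement and the entanglement cost of $\rho$ under asymptotically non-entangling channels both equal $\EI(\rho)$.
\end{theorem}

\begin{proof}
A) Write $Q_k=\bigotimes_iP_{ik}$. Let $\Gamma_k$ be the product of the local channels
$$
\omega\mapsto P_{ik}\,\omega P_{ik}+\Tr[(I-P_{ik})\omega]\,\xi_i,
$$
where $\xi_i$ is a fixed state supported by $P_{i1}$ (we may assume $Q_1\neq0$). Then $\Gamma_k$ has a finite-dimensional output, and $\Gamma_k(\rho)\to\rho$. Pulling tests back through $\Gamma_k^{\otimes n}$ shows that $\beta_n^\eps(\rho)\leq\beta_n^\eps(\Gamma_k(\rho))$. The finite-dimensional case of (\ref{stein}) and Theorem \ref{T1}B now give
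$$
\liminf_{n\to\infty}-\tfrac1n\ln\beta_n^\eps(\rho)\geq\liminf_{k\to\infty}\EI(\Gamma_k(\rho))\geq\EI(\rho).
$$

For the converse, let $\EI(\rho)<R_0<+\infty$. Choose $l$ and a separable state $\sigma$ with $D(\rho^{\otimes l}\|\sigma)<lR_0$. Apply Lemma \ref{bins}B to $\lceil n/l\rceil$ copies of this pair, with a rate strictly below $lR_0$, and discard the surplus copies of $\H$. We obtain states $\tau_n$ and separable states $\sigma_n$ such that
\begin{equation}\label{aep}
\|\tau_n-\rho^{\otimes n}\|_1\to0,\qquad\tau_n\leq e^{nR_0}\sigma_n\quad\text{for large }n.
\end{equation}
Hence $\beta_n^\eps(\rho)\geq(1-\eps-o(1))e^{-nR_0}$. This proves A.

B) We use the measure-and-prepare constructions of \cite{BP}. Recall that $h(\Psi_K)=1/K$, and that an isotropic state is separable if its overlap with $\Psi_K$ is at most $1/K$.

Let $0<R<\EI(\rho)$. By A, with $\eps$ tending to zero slowly, there are tests $M_n$ such that $\Tr M_n\rho^{\otimes n}\to1$ and $h(M_n)\leq1/K$. The non-entangling channels
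$$
\omega\mapsto\Tr[M_n\omega]\,\Psi_K+\Tr[(I-M_n)\omega]\,\frac{I-\Psi_K}{K^2-1}
$$
distill at rate $R$. Conversely, suppose that $\Lambda_n$ distill at rate $R$. The tests $M_n=\Lambda_n^*(\Psi_K)$ accept $\rho^{\otimes n}$ with probability tending to $1$, and $h(M_n)\leq(1+\nu_n)/K$. So $R\leq\EI(\rho)$ by A.

Let $R>R_0>\EI(\rho)$, and take $\tau_n,\sigma_n$ from (\ref{aep}). The channel
$$
\omega\mapsto\Tr[\Psi_K\omega]\,\tau_n+\Tr[(I-\Psi_K)\omega]\,\sigma_n
$$
maps $\Psi_K$ to $\tau_n$. It maps every separable state to a state dominated by $(1+e^{nR_0}/K)\sigma_n$. So the cost is at most $R$. Conversely, suppose that $\Lambda_n$ prepare $\rho^{\otimes n}$ at rate $R$. The state $\Psi_K$ is dominated by $K$ times a separable state. Hence $\Lambda_n(\Psi_K)$ is dominated by $K(1+\nu_n)$ times a separable state, and
$\beta_n^{1/2}(\rho)\geq(1/2-o(1))/(K(1+\nu_n))$. So $R\geq\EI(\rho)$ by A.
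\end{proof}

\section{Two examples}

The first example shows that the factor $2$ in (\ref{main}) and both coefficients in (\ref{jumps}) are optimal. It uses the familiar pairing of two copies by maximally entangled vectors \cite{VW,HW}.

\begin{example}\label{ex1}
For $k\geq3$, let $P$ be the projector onto the antisymmetric subspace $\wedge^k\mathbb{C}^{2k}$ of the bipartite space $\mathbb{C}^{2k}\otimes\wedge^{k-1}\mathbb{C}^{2k}$, and let $\omega_k=P/\Tr P$. The one-particle marginal of an antisymmetric $k$-particle unit vector is at most $I/k$. So $h(P)\leq1/k$ and $\ER(\omega_k)\geq\ln k$.

For two copies, let each party hold a maximally entangled vector between its two factors. The matrix $P$ is real, so this product state has overlap
$$
\binom{2k}{k}\Big/\left(2k\binom{2k}{k-1}\right)\geq\frac1{2k}
$$
with $P\otimes P$. Average each copy independently over the local action of the group $U(2k)$. The representation $\wedge^k\mathbb{C}^{2k}$ is irreducible and occurs once. So the resulting separable state dominates $\frac1{2k}\,\omega_k^{\otimes2}$. Therefore
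$$
\ln k\leq\ER(\omega_k)\leq\ER(\omega_k^{\otimes2})\leq\ln2k,\qquad2\EI(\omega_k)\leq\ln2k.
$$

Embed all the $\omega_k$ in a product of two infinite-dimensional spaces. Take a separable state $\rho_0$ and put $\rho_k=(1-p_k)\rho_0+p_k\omega_k$ with $p_k=1/\ln k$. Then $\rho_k\to\rho_0$. Lemma \ref{elem}A and (\ref{jumps}) give
$$
\djn(\{\ER(\rho_k)\})=1,\qquad\djn(\{\EI(\rho_k)\})=\tfrac12.
$$
If $\omega_k$ is replaced by $\Psi_k$, for which $\ER=\EI=\ln k$, then both jumps equal $1$.
\end{example}

The second example shows that Theorems \ref{T1}B and \ref{T2}A do not follow from the axioms that suffice in finite dimensions.

\begin{example}\label{ex2}
Let $\H$ have the orthonormal basis $\{|k\rangle\}_{k\geq0}$, and put $t_k=\exp(-2^k/k)$ for $k\geq1$. Let $\mathcal{F}_n$ be the set of states on $\H^{\otimes n}$ whose one-site marginals $\omega_j$ satisfy $\langle k|\omega_j|k\rangle\leq t_k$ for all $k\geq1$. These sets are closed and convex, and they contain faithful states. The family is stable under tensor products, partial traces and permutations.

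If a state $\tau$ is supported by the span of $|0\rangle,\dots,|K\rangle$ with $K\geq1$, then
\begin{equation}\label{free}
t_K\tau^{\otimes n}+(1-t_K)|0\rangle\langle0|^{\otimes n}\in\mathcal{F}_n.
\end{equation}
So the regularized relative entropy distance to $\{\mathcal{F}_n\}$ vanishes on a dense set of states. On the other hand, let $\rho=\sum_{k\geq1}2^{-k}|k\rangle\langle k|$. For any $\omega\in\mathcal{F}_n$, measuring one site gives
$$
D(\rho^{\otimes n}\|\omega)\geq\sum_{k\geq1}\bigl(1/k-2^{-k}k\ln2\bigr)=+\infty.
$$
Thus lower semicontinuity fails at $\rho$.

The analogue of (\ref{stein}) fails as well. Let $\tau$ be the normalized truncation of $\rho$ at level $K=\lceil\log_2(n\sqrt{\ln n})\rceil$. Then $\|\tau^{\otimes n}-\rho^{\otimes n}\|_1\leq2n2^{-K}\to0$ and $\ln t_K=o(n)$. By (\ref{free}), the testing exponent of $\rho$ equals $0$.
\end{example}

\end{document}
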